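# Online Service Migration on Trees: A Counterexample to the 3.8 Bound and a Short Proof for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tziritas et al. state that their service migration algorithm NOM is 3.8-competitive on trees when it resets its load variables after every $3.5D$ units of traffic, where $D$ is the size of the service. We show that this statement is false. With knowledge of the whole tree and immediate migrations, the exact ratio is 5.75, and it is forced already by two datacenters. We then prove the claimed bound, for the same migration test and thresholds, after one change: the algorithm forgets only the oldest traffic instead of all of it. The ratio becomes 3.75 for immediate migrations, and is at most 3.8 if each migration lags by at most $D/20$ units of traffic. The proof rests on a charging argument with two cases. It uses no potential function, no work function and no property of the optimal schedule. The same argument proves the classical bound of 3 for bounded counters on trees.

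**Index Terms**—Online service migration, page migration, competitive analysis, tree networks

## 1 Introduction

A cloud service can save network traffic by moving towards its clients. The move is itself expensive, and the demand may shift before it has paid off. An online algorithm must therefore decide how much evidence justifies a migration, and when old evidence should be forgotten.

The Network Overhead Minimization algorithm (NOM) of Tziritas et al. [1] uses one threshold for each decision. It moves a service of size $D$ when the recorded traffic shows a benefit of twice the migration cost. It erases the records when their total reaches $L$. The main result of [1], Theorem 1, states that NOM is 3.8-competitive on trees for $L=3.5D$. Its proof takes nine lemmas, with case distinctions on the positions of the clients.

That theorem cannot be proved as stated. Take two datacenters $u,v$ at distance one, let $D=2$, and start the service at $u$. NOM migrates at a benefit of 4 and resets after 7 requests. Consider the unit requests

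$$u\,u\,v\,v\,v\,v\,v\ \big|\ v\,v\,v\,v ,$$

where the bar marks the reset. The benefit is only 3 at the bar, so NOM serves all nine requests from $v$ remotely and then migrates. It pays 11, whereas migrating after the second request costs 2 in total.

The fault lies in the reset, and the migration test can be kept. In the setting of the analysis in [1], where the whole tree is known, this paper contributes the following.

- **(a)** We give a short charging argument that derives a competitive ratio from two elementary properties of an algorithm on one edge (Lemma 3).
- **(b)** We prove the claimed bound for NOM with the reset replaced by a sliding window of the same size $3.5D$. The ratio is 3.75 for immediate migrations, and at most 3.8 with a lag of $D/20$ (Theorem 1).
- **(c)** We show that NOM itself, with immediate migrations, has ratio exactly 5.75. No reset threshold $L>2D$ brings it down to 5 (Theorem 2).
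- **(d)** We obtain from the same lemma the known ratio 3 for bounded counters (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithms, Section 5 contains the proofs, and Section 6 concludes.

## 2 Related Work

The problem of [1] is a continuous-time form of page migration, which was introduced by Black and Sleator [2]. They gave deterministic 3-competitive algorithms for trees and uniform metrics, based on bounded counters, and a matching lower bound. The existence of a 3.8-competitive algorithm for page migration on trees was thus known before [1]. Chrobak et al. [3] used work functions to obtain the optimal randomized ratio $2+1/(2D)$ on trees. For general metrics, Bienkowski, Byrka and Mucha [4] gave a deterministic 4-competitive algorithm. Ref. [5] surveys the area.

Treating a tree one edge at a time is a standard technique, called factoring by Lund et al. [6]. For two states, Azar, Feige and Nath [7] prove the ratio 3 by showing that a version of the work function algorithm copies the migration pattern of the optimum. Sliding windows have also been used before. Pacut et al. [8] give a 6-competitive algorithm for two nodes with a window of at least $6D$ requests. Their model is more restrictive than ours, since their algorithm does not know its own position.

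The works closest to ours are [1], [2], [6] and [7]. We take the migration test and the thresholds from [1], the idea of bounded counters from [2], and factoring from [6]. Our analysis differs in its accounting. The earlier proofs of the ratio 3 that we know use a potential function or a work function suited to the particular algorithm. We pair up the crossings of an edge and compare costs within each pair, and this one comparison serves three algorithms. No result of the cited papers is used in our proofs.

## 3 System Model and Problem Definition

The datacenters form a tree $G=(V,E)$ with edge weights $w_e>0$ and distances $W_{uv}$. In [1], services are placed independently and their costs add, so it suffices to treat one service. Its size is $D>0$, written $MC_j$ in [1].

Traffic enters at datacenter $v$ at a piecewise constant rate $\sigma_v(t)\ge0$ for $t\in[0,T]$. The costs and the algorithms depend only on the volume and order of the traffic. We therefore measure time by volume, so that $\sum_v\sigma_v(t)=1$. A unit request is a unit interval in which all traffic enters at one datacenter.

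A *schedule* $h$ starts at a prescribed datacenter, hosts the service at $h(t)$, and migrates finitely often. Its migration cost $M(h)$ is $D$ times the total distance moved, and its cost is

$$C(h)=\int_0^T\sum_v\sigma_v(t)\,W_{v,h(t)}\,dt+M(h).$$

Let OPT be the optimal offline cost. An online algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathrm{OPT}$ on every input. As in [1], no additive constant is allowed.

Deleting an edge $e$ splits $V$ into two *sides*. The *far side* of $e$ is the one that does not contain the current host. With respect to $e$, traffic is *remote* if it enters on the far side, and *local* otherwise. Define

$$C_e(h)=(\text{volume of remote traffic})+D\cdot(\text{number of crossings of }e).$$

A distance is the total weight of the edges separating its endpoints. Hence

$$C(h)=\sum_e w_e\,C_e(h).\tag{1}$$

Migrations are immediate unless we say otherwise. An algorithm runs with *lag* $\delta$ if it computes its schedule as usual, while the actual service makes the same migrations in the same order, each at most $\delta$ units of traffic later. This is our formalization of the error term $\varepsilon$ in [1]. The value chosen there amounts, by Eq. (5.6) of [1], to $D/20$ extra units of remote traffic per migration.

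## 4 The Migration Algorithms

As in the analysis of [1], the awareness radius covers the whole tree. The service carries a load variable $r_v\ge0$ for every datacenter $v$, initially zero. The *excess* of a side $S$ is

$$x_S=\sum_{v\in S}r_v-\sum_{v\notin S}r_v ,$$

and $x_e$ denotes the excess of the far side of $e$. The benefit of moving from the host $u$ to a datacenter $m$ is $B_{um}=\sum_v r_v(W_{uv}-W_{mv})$. Splitting the distances into edges gives

$$B_{um}=\sum_{e\text{ on the path from }u\text{ to }m}w_e\,x_e.\tag{2}$$

**Migration rule** [1]. As soon as some $m\ne u$ satisfies

$$B_{um}\ge 2D\,W_{um},\tag{3}$$

migrate to the farthest such $m$.

Fix $L>2D$, as [1] does. The following three algorithms share the migration rule and differ in how they forget.

- **NOM** (reset, the algorithm of [1]). The variable $r_v$ is the traffic from $v$ since the last reset. When $\sum_v r_v$ reaches $L$, all variables are set to zero, after the migration test.
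- **NOM-W** (window). The variable $r_v$ is the traffic from $v$ during $[\max(0,t-L),\,t]$. Once the total has reached $L$, new traffic displaces the oldest traffic.
- **NOM-B** (bounded counters, after [2]). The numbers $x_S$ are maintained directly, and Eq. (2) defines the benefit. Initially $x_S=2D$ if $S$ contains the host, and $x_S=-2D$ otherwise. Then $x_S$ changes at rate $2\big(\sum_{v\in S}\sigma_v-\sum_{v\notin S}\sigma_v\big)$, except that it is not allowed to leave $[-2D,2D]$.

In each algorithm the excesses are continuous in time, apart from the resets of NOM. For all sides $S,S'$ they satisfy

$$x_{V\setminus S}=-x_S,\qquad S\subseteq S'\ \Rightarrow\ x_S\le x_{S'}.\tag{4}$$

For NOM and NOM-W this is immediate from $r_v\ge0$. For NOM-B the identity holds by symmetry. The inequality holds initially, and it persists because $x_S$ grows no faster than $x_{S'}$ whenever the two are equal.

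## 5 Competitive Analysis

Lemma 1 shows that the migration rule acts on each edge separately. Lemma 2 states that an edge is crossed neither too early nor too late. Lemma 3 turns these two facts into a competitive ratio, and the theorems follow by summing over the edges.

### 5.1 Analysis of One Edge

**Lemma 1.** *In all three algorithms, $x_e\le2D$ at all times. The service crosses $e$ exactly when $x_e$ reaches $2D$, and the crossing changes $x_e$ to $-2D$.*

**Proof.** Initially all $x_e<2D$. While this holds, Eq. (3) fails, and a reset preserves it. Consider the first moment at which some edges have $x_e=2D$, and call them tight. By Eq. (2), $m$ satisfies Eq. (3) exactly when all edges on the path to $m$ are tight.

The far sides of two edges are nested or disjoint. By Eq. (4), disjoint sides have $x_S+x_{S'}\le0$, so the far sides of tight edges are nested. Also by Eq. (4), every edge between the host and a tight edge is tight. The tight edges therefore form a path starting at the host, and the service moves to its other end. This reverses the sign of $x_e$ on exactly those edges. Now all $x_e<2D$ again, and the argument repeats. □

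Put $p=(L+2D)/2$ and $q=(L-2D)/2$, and define

$$c=\begin{cases}\max\{1+p/D,\ p/q\}&\text{for NOM-W},\\ \max\{3+p/D,\ p/q\}&\text{for NOM},\\ 3&\text{for NOM-B}.\end{cases}\tag{5}$$

Since $p>2D$, we have $c\ge3$ in each case.

**Lemma 2.** *Each algorithm has the following properties on every edge $e$.*

*(a) At least $2D$ remote traffic arrives before the first crossing of $e$, and between any two consecutive crossings.*

*(b) If $e$ is not crossed inside a time interval, then the remote traffic $f$ and the local traffic $g$ of that interval satisfy $f\le(c-1)D+cg$.*

**Proof.** *NOM-W.* The recorded load of the far side is $(\min(t,L)+x_e)/2$, and between crossings it grows only through remote traffic. Before the first crossing it rises from $0$ to at least $2D$. Between consecutive crossings $x_e$ rises by $4D$, so this load again rises by at least $2D$. This proves (a).

By Lemma 1, the load of the far side never exceeds $p$. Cut the interval in (b) into blocks of length $L$ and one shorter remainder. Each piece lies within the window at its end, so it contains at most $p$ remote traffic. Each full block therefore contains at least $L-p=q$ local traffic. Hence $f\le p+(p/q)g$.

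*NOM.* At the start, after a crossing and after a reset, $x_e\le0$. At other times $x_e$ grows no faster than remote traffic arrives. This proves (a).

For (b), cut the interval at the resets. As above, each piece contains at most $p$ remote traffic, and each piece other than the first and the last contains at least $q$ local traffic. The last piece, if it is not the first, starts with $x_e=0$. Its remote traffic thus exceeds its local traffic by at most $2D$. Hence $f\le p+2D+(p/q)g$.

*NOM-B.* Before each crossing $x_e$ climbs from $-2D$ to $2D$, at most twice as fast as remote traffic arrives. This proves (a). Between crossings only the lower limit can restrain $x_e$. Over the interval in (b), its net increase is therefore at least $2(f-g)$, and it is at most $4D$. Hence $f\le2D+g$. □

In particular, (a) shows that the algorithms migrate only finitely often in $[0,T]$.

**Lemma 3.** *Let a schedule $h$ satisfy (a) and (b) on an edge $e$, with $c\ge3$. Let $h^*$ be any schedule with the same initial host. Then $C_e(h)\le c\,C_e(h^*)$. Moreover, $D$ times the number of crossings of $e$ by $h$ is at most $C_e(h^*)$.*

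**Proof.** List the crossings of $e$ by both schedules in order of time, breaking ties arbitrarily. They cut time into intervals in which the schedules are alternately *together* (on the same side) and *apart*.

A *round* consists of a together interval, the apart interval that follows it, and the crossings that open these two intervals. The first round has only one such crossing. If the schedules end together, their final interval costs both the same and may be discarded. The crossing that opens it, if any, is assigned to the first round. Now every crossing belongs to exactly one round, and every round has at most two.

Fix a round. Let $b$ be the remote traffic of its together interval, which both schedules pay. In its apart interval, $h$ pays for its remote traffic $f$, while $h^*$ pays for the remaining traffic $g$. By (b), $f\le(c-1)D+cg$.

*Case 1: $h^*$ makes a crossing of the round.* Then $h^*$ pays at least $D+b+g$. The schedule $h$ crosses at most once, and pays at most

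$$D+b+f\ \le\ cD+b+cg\ \le\ c\,(D+b+g).$$

*Case 2: $h^*$ makes no crossing of the round.* Then $h^*$ pays $b+g$. The together interval runs from time $0$, or from a crossing of $h$, to the next crossing of $h$. So $b\ge2D$ by (a). As $c\ge3$, this gives $(c+1)D\le(c-1)b$, and $h$ pays at most

$$2D+b+f\ \le\ (c+1)D+b+cg\ \le\ c\,(b+g).$$

The crossings of $h$ cost at most $D$ in Case 1 and at most $2D\le b$ in Case 2, which is never more than $h^*$ pays. Summing over the rounds proves both claims. □

### 5.2 The Competitive Ratios

**Corollary 1.** *On every tree, each of the three algorithms, run with lag $\delta\ge0$, is $(c+\delta/D)$-competitive, where $c$ is given by Eq. (5).*

**Proof.** Let $h$ be the schedule without lag. Multiply the bounds of Lemma 3 by $w_e$ and sum over the edges. By Eq. (1), $C(h)\le c\cdot\mathrm{OPT}$ and $M(h)\le\mathrm{OPT}$.

With lag, the distance from the actual host to $h(t)$ is at most the total length of the pending migrations. Each migration is pending for at most $\delta$ units of traffic. The lag therefore adds at most $\delta M(h)/D\le(\delta/D)\,\mathrm{OPT}$. □

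**Theorem 1.** *On every tree, NOM-W with $L=3.5D$ is 3.75-competitive when migrations are immediate, and 3.8-competitive when run with lag at most $D/20$. The constant 3.75 is exact on every tree with an edge.*

**Proof.** Here $p=11D/4$ and $q=3D/4$, so $c=\max\{15/4,\,11/3\}=15/4$. Corollary 1 gives both upper bounds.

For exactness, let the traffic alternate between the initial host and a neighbor in blocks of length $L$, starting at the host. In each block after the first, NOM-W serves $p$ units remotely and then migrates. It pays $p+D=15D/4$ per unit of edge weight. A schedule that follows the traffic pays $D$. □

**Theorem 2.** *Let migrations be immediate, and let the tree have at least one edge. For every $L>2D$, the competitive ratio of NOM is at least $4+L/(2D)>5$, even if an additive constant is allowed. For $L=3.5D$ it is exactly 5.75. In particular, Theorem 1 of [1] is false.*

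**Proof.** Let $u$ be the initial host and $v$ a neighbor, and scale the weights so that $w_{uv}=1$. For a small $\eta>0$, send $q+\eta$ units from $u$, then $p-\eta$ units from $v$, and then another $L$ units from $v$.

During the first $L$ units, the excess of the side of $v$ never exceeds $p-q-2\eta<2D$. So NOM resets without migrating. It then serves $2D$ further units remotely and migrates to $v$. Its total cost is $p-\eta+3D$. A schedule that migrates after the first $q+\eta$ units pays only $D$.

At time $2L$ both schedules are at $v$ and the load variables are zero. The input can thus be repeated any number of times, exchanging $u$ and $v$ each time. As $\eta\to0$, we obtain the lower bound $3+p/D=4+L/(2D)$.

For $L=3.5D$ this equals $23/4$. Corollary 1 gives the matching upper bound $\max\{23/4,\,11/3\}=23/4$. □

The lower bound does not depend on details of implementation. No migration coincides with a reset, so the order of the two tests is irrelevant. If a migration also clears the load variables, prolong the traffic from $v$ until the next reset. This is free for both schedules.

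The input also locates the gap in [1]. In the proof of Lemma 7 there, case (c.ii) concerns resets between the offline migration and that of NOM. It is reduced to a case in which NOM never migrates, and this loses the $3D$ that NOM pays after the last reset. The two ratios derived in [1], Eq. (5.7) with $\varepsilon=0$ and Eq. (7.8), equal $1+p/D$ and $p/q$. By Corollary 1, their maximum is a valid bound for the sliding window.

**Theorem 3.** *On every tree, NOM-B run with lag $\delta\ge0$ is $(3+\delta/D)$-competitive.*

**Proof.** Apply Corollary 1 with $c=3$. □

For unit requests and integer $D$, the numbers $x_S/2$ of NOM-B are integers at integer times and change at rate $0$ or $\pm1$ during each request. Migrations then occur only at the ends of requests. Theorem 3 with $\delta=0$ therefore contains the result of Black and Sleator [2] that page migration on trees has a deterministic 3-competitive algorithm.

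## 6 Conclusions and Future Directions

On a fully known tree with immediate migrations, the migration test of [1] gives the ratio 5.75 with a reset at $3.5D$, the ratio 3.75 with a window of that size, and at most 3 with bounded counters. The bound of 3.8 thus fails for the published algorithm and holds once the reset is replaced. All three upper bounds come from the two cases of Lemma 3.

NOM-W must store the order of the recent traffic, whereas NOM-B stores one number per edge. We have not analyzed a limited awareness radius or repeated the simulations of [1]. Both would help in choosing between the two corrections in practice.
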